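# Reusing a Growing History in Natural Policy Gradient: Limit Laws from Fixed Windows to Full Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling lets a policy gradient method learn from samples generated by earlier policies. Lin, Wang and Zhou proved asymptotic normality for natural policy gradient when the gradient reuses a fixed number of batches and the Fisher information matrix is estimated from a fresh, independent batch. In that setting reuse lowers one term of the covariance but leaves the order of the error unchanged. We derive the limit law when both estimators reuse samples, possibly the same ones, over windows that may grow up to the entire history. When the gradient window is comparable to the inverse step size, the limit is a moving average of an Ornstein–Uhlenbeck process. Longer windows improve the order of convergence. With full reuse, the last iterate converges at rate $n^{-1/2}$ with the Polyak–Ruppert covariance. We also find the exact window size at which the bias from sharing samples disappears, and the loss of efficiency caused by replacing occupancy ratios with policy ratios.

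## 1 Introduction

Policy gradient methods [18] improve a parameterized policy using samples collected from the environment. The natural policy gradient [5] also multiplies the estimated gradient by the inverse of an estimated Fisher information matrix (FIM). When samples are expensive, it is attractive to keep them and reweight them at later iterations. The current policy was computed from those same samples, however, so the reweighted estimators are conditionally biased [2].

Liu and Zhou [13] showed that this dependence does not prevent the convergence of stochastic gradient descent. Lin, Wang and Zhou [11], extending [12], studied natural policy gradient with reuse (RNPG). Their main theorem says that the error, divided by the square root of the step size $\alpha_n$, converges to an Ornstein–Uhlenbeck process with noise covariance
$$\frac1B\Sigma_1+\frac1{KB}\Sigma_2,\tag{1}$$
where $B$ is the batch size and $K$ the reuse size. That theorem has three restrictions. First, $K$ is fixed, so the error has order $\sqrt{\alpha_n}$, which is larger than $n^{-1/2}$ for every admissible step size. Second, the FIM reuses no samples; the authors single out the inversion of a matrix built from correlated samples as the obstacle. Third, the two estimators must be conditionally independent, although their algorithm is written with one common batch.

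Later work gives upper bounds rather than limit laws. Montenegro et al. [14] use corrected importance weights to find a point with squared gradient norm at most $\varepsilon$ from $\widetilde O(1/\varepsilon)$ trajectories, returning a randomly chosen iterate. Like them, we control the reused gradient uniformly over the target parameter. Zheng et al. [20] bound the bias and variance of replay under Markovian sampling, and [15] gives policy improvement bounds for proximal policy optimization with reuse. Our results are local and asymptotic, so they do not imply these bounds. They instead identify the distribution of the last iterate, with exact constants and no logarithmic factors.

Several of the effects we find have relatives in stochastic approximation. The covariance attained under full reuse is that of iterate averaging [17]. Time averages of the Ornstein–Uhlenbeck limit appear in Kushner and Yang's analysis of averaging windows [7]. ROOT-SGD [10] showed that averaging gradients can make the last iterate efficient for i.i.d. data, up to a covariance term that depends on the step size. Leluc and Portier [9] prove a central limit theorem with convergent preconditioners. The bias from computing a preconditioner and a gradient on one batch is discussed in [16].

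Our contributions are as follows.

1. We extend the limit theorem of [11] to fixed or growing reuse in both estimators. We also allow shared samples when at least one window grows.
2. We show that the rate changes from $\sqrt{\alpha_n}$ to $K_n^{-1/2}$ when the gradient window $K_n$ passes $1/\alpha_n$. Full reuse gives the rate $n^{-1/2}$ and the Polyak–Ruppert covariance without averaging the iterates.
3. We compute the bias due to shared samples, and the full-reuse covariance under the policy-ratio approximation used in practice.

Section 2 describes the algorithm, and Section 3 proves its convergence. Section 4 contains the main theorem. Section 5 works out an example, and Section 6 concludes. The remaining proofs are in the appendix.

## 2 Problem Formulation and Algorithm Design

### 2.1 Preliminaries: Markov Decision Process and Natural Policy Gradient

Consider a Markov decision process with discount factor $\gamma$ and policies $\pi_\theta$, $\theta\in\Theta\subset\mathbb R^d$. Let $\eta(\theta)$ be the expected discounted return, $A^{\pi_\theta}$ the advantage function, and $d_\theta$ the density of the discounted occupancy measure. For a state-action pair $\xi=(s,a)$, put
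$$G(\xi,\theta)=\frac{A^{\pi_\theta}(s,a)}{1-\gamma}\nabla\log\pi_\theta(a|s),\qquad S(\xi,\theta)=\nabla\log\pi_\theta(a|s)\,\nabla\log\pi_\theta(a|s)^T.$$
Write $\mathbb E_\theta$ for expectation under $d_\theta$. The gradient and the FIM are $\nabla\eta(\theta)=\mathbb E_\theta G(\xi,\theta)$ and $F(\theta)=\mathbb E_\theta S(\xi,\theta)$.

### 2.2 Natural Policy Gradient with Reusing Historical Trajectories

At iteration $m\ge1$ we draw $\xi_m^1,\dots,\xi_m^B$ independently from $d_{\theta_m}$. The FIM uses samples $\tilde\xi_m^i$, obtained in one of two ways.

- *Split sampling* ($\chi=0$): they form a second, independent batch from $d_{\theta_m}$.
- *Shared sampling* ($\chi=1$): $\tilde\xi_m^i=\xi_m^i$.

With $\omega(\xi,\theta|\vartheta)=d_\theta(\xi)/d_\vartheta(\xi)$, define
$$g_m(\theta)=\frac1B\sum_{i=1}^B\omega(\xi_m^i,\theta|\theta_m)G(\xi_m^i,\theta),\qquad f_m(\theta)=\frac1B\sum_{i=1}^B\omega(\tilde\xi_m^i,\theta|\theta_m)S(\tilde\xi_m^i,\theta).$$
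Fix $\epsilon>0$ and deterministic reuse sizes $1\le K_n,L_n\le n$. The two estimators are
$$\widehat{\nabla\eta}_n(\theta)=\frac1{K_n}\sum_{m=n-K_n+1}^ng_m(\theta),\qquad P_n(\theta)=\Big(\epsilon I_d+\frac1{L_n}\sum_{m=n-L_n+1}^nf_m(\theta)\Big)^{-1}.$$
Writing $P_n=P_n(\theta_n)$, the RNPG update is
$$\theta_{n+1}=\operatorname{Proj}_\Theta\big(\theta_n+\alpha_nP_n\widehat{\nabla\eta}_n(\theta_n)\big).\tag{2}$$
This is Algorithm 1 of [11], with reuse sizes that may depend on $n$.

We assume that each reuse size is eventually constant or tends to infinity. Put $M_n=\max(K_n,L_n)$, and let $K,L,M\in\mathbb N\cup\{\infty\}$ be the limits of $K_n,L_n,M_n$. The case analyzed in [11] is $K<\infty$, $L=1$, $\chi=0$.

### 2.3 Bias of the Natural Gradient Estimator

If $L<\infty$, let $\xi_1,\dots,\xi_{LB}$ be i.i.d. from $d_\theta$ and put $\tilde P=(\epsilon I_d+\frac1{LB}\sum_iS(\xi_i,\theta))^{-1}$. Define
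$$\bar P(\theta)=\mathbb E_\theta\tilde P,\qquad b(\theta)=\frac1B\,\mathbb E_\theta\Big[\tilde P\sum_{i=1}^{LB}\big(G(\xi_i,\theta)-\nabla\eta(\theta)\big)\Big].$$
If $L=\infty$, define
$$\bar P(\theta)=(\epsilon I_d+F(\theta))^{-1},\qquad b(\theta)=-\frac1B\bar P(\theta)\,\mathbb E_\theta\big[S(\xi,\theta)\bar P(\theta)\big(G(\xi,\theta)-\nabla\eta(\theta)\big)\big].$$
With the convention $1/\infty=0$, set
$$h(\theta)=\bar P(\theta)\nabla\eta(\theta)+\chi\,b(\theta)/M.\tag{3}$$

Suppose $K,L<\infty$ and all batches are drawn at one parameter $\theta$. Then $h(\theta)$ is exactly the mean update direction. Indeed, a centered gradient batch that is independent of the FIM estimator contributes zero. Under shared sampling, $\min(K,L)$ batches enter both estimators, and by symmetry each contributes $b(\theta)/(KL)$.

### 2.4 Summary of Main Theoretical Results

Take $\alpha_n=n^{-\nu}$ with $0<\nu<1$, and $K_n=L_n=\lceil n^\kappa\rceil$. Let $\bar\theta$ be a nondegenerate interior maximizer with nonzero gradient noise and $b(\bar\theta)\ne0$. The exact order of $\theta_n-\bar\theta$, on runs that converge to $\bar\theta$, is as follows.

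| Window exponent | Split sampling | Shared sampling |
|---|---|---|
| $\kappa=0$ | $n^{-\nu/2}$ | convergence to $\bar\theta$ has probability zero |
| $0<\kappa<\nu/2$ | $n^{-\nu/2}$ | $n^{-\kappa}$ |
| $\nu/2\le\kappa\le\nu$ | $n^{-\nu/2}$ | $n^{-\nu/2}$ |
| $\nu<\kappa\le1$ | $n^{-\kappa/2}$ | $n^{-\kappa/2}$ |

## 3 Convergence Analysis

### 3.1 Regularity Conditions for RNPG

Let $t_n=\sum_{k<n}\alpha_k$ and $\mathcal I_n(T)=\{k:|t_k-t_n|\le T\}$. Call a positive sequence $c_n$ *slow* if $\max_{k\in\mathcal I_n(T)}|c_k/c_n-1|\to0$ for every $T$.

**Assumption 1.**

- (A.1.1) $\Theta$ is compact and convex.
- (A.1.2) The densities $d_\theta$ are positive, and $G$ and $S$ are bounded. The functions $G$, $S$ and $\log d_\theta$ are Lipschitz in $\theta$, uniformly in $\xi$.
- (A.1.3) The step sizes are deterministic, positive and bounded, with $\sum\alpha_n=\infty$. The sequences $\alpha_n,K_n,L_n$ are slow.

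For finite state and action spaces, (A.1.2) follows from the assumptions of [11]. For general spaces it makes explicit the pointwise Lipschitz property used in their proofs. Their step size condition implies that $\alpha_n$ is slow. If $\alpha_n=\alpha n^{-\nu}$ with $0\le\nu<1$, then constants, $\lceil\log(n+1)\rceil$ and $\lceil n^\kappa\rceil$ are all slow.

Theorems 1 and 2 use the model only through their assumptions, the identities for $\nabla\eta$ and $F$, and $S\succeq0$. They therefore also apply when $\xi$ is a finite-horizon episode and $G$ is the REINFORCE estimator, provided rewards are bounded and scores are bounded and Lipschitz. In that case $\omega$ is a computable product of policy ratios.

We write $|\cdot|$ for the Euclidean or operator norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for $2\le p<\infty$. The constants $c,C>0$ may depend on $p$ and $T$, but not on the iteration index. Estimates are meant for large indices. Let $\mathcal F_m$ be the history before the samples of iteration $m$ are drawn, so that $\theta_m$ is $\mathcal F_m$-measurable. Put
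$$u_m=g_m-\nabla\eta,\qquad U_k=\widehat{\nabla\eta}_k-\nabla\eta.$$
Assumption 1 has the following immediate consequences.

- (F1) The fields $u_m$ and $f_m-F$ are uniformly bounded and Lipschitz. At each $\theta$ they have mean zero given $\mathcal F_m$.
- (F2) $P_k(\cdot)$ is uniformly Lipschitz, $cI_d\preceq P_k(\theta)\preceq\epsilon^{-1}I_d$, and $|\theta_{k+1}-\theta_k|\le C\alpha_k$.
- (F3) $|\omega(\xi,\theta|\vartheta)-1|\le C|\theta-\vartheta|$. Hence batches from $d_\theta$ and $d_\vartheta$ can be coupled to agree except with probability $C|\theta-\vartheta|$, and $\bar P$ and $b$ are continuous.
- (F4) Uniformly on $\mathcal I_n(T)$, $\alpha_n(k-n)=t_k-t_n+o(1)$. In particular $n\alpha_n\to\infty$, and indices within $O(1/\alpha_n)$ of $n$ lie in some $\mathcal I_n(T)$.

### 3.2 Asymptotic Convergence by the ODE Method

Let $\theta^n(\cdot)$ be the piecewise linear path with $\theta^n(t_k-t_n)=\theta_k$. All interpolated paths are extended as constants to the left. Let $\mathcal C(\theta)$ be the normal cone of $\Theta$ at $\theta$.

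**Theorem 1.** *Suppose Assumption 1 holds and $\sum\alpha_n^q<\infty$ for some $q>1$. Almost surely, every subsequence of $\theta^n(\cdot)$ has a further subsequence that converges locally uniformly on $\mathbb R$ to a solution of*
$$\dot\theta=h(\theta)+z,\qquad z\in-\mathcal C(\theta).\tag{4}$$
*Consequently:*

*(a) If the solutions of (4) converge to $\bar\theta$ uniformly in their initial point, then $\theta_n\to\bar\theta$ almost surely.*

*(b) If $\bar\theta$ is an interior point and $h(\bar\theta)\ne0$, then $\mathbb P(\theta_n\to\bar\theta)=0$.*

The proof follows the ODE method [8]. It needs two standard estimates.

**Lemma 1.** *Let $v_m(\cdot)$ be $\mathcal F_{m+1}$-measurable fields on $\Theta$ that are uniformly bounded and Lipschitz, with $\mathbb E[v_m(\theta)|\mathcal F_m]=0$. Put $\bar v=N^{-1}\sum_{m=j}^{j+N-1}v_m$. For $\delta\ge0$ and $\mathcal F_j$-measurable $\vartheta\in\Theta$,*
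$$\mathbb E\Big[\sup_\theta|\bar v(\theta)|^p\,\Big|\,\mathcal F_j\Big]\le CN^{-p/2},\qquad\mathbb E\Big[\sup_{|\theta-\vartheta|\le\delta}|\bar v(\theta)-\bar v(\vartheta)|^p\,\Big|\,\mathcal F_j\Big]\le C\delta^pN^{-p/2}.$$

**Lemma 2.** *If $D_k$ is $\mathcal F_{k+1}$-measurable and $\mathbb E[D_k|\mathcal F_{k-\ell+1}]=0$ for $k$ in a finite set $I$, then*
$$\Big\|\sum_{k\in I}D_k\Big\|_p\le C\Big(\ell\sum_{k\in I}\|D_k\|_p^2\Big)^{1/2}.$$

**Proof of Theorem 1.** The errors $e_k=P_k\widehat{\nabla\eta}_k(\theta_k)-h(\theta_k)$ are bounded. Let $j=j_k=k-\lceil\alpha_k^{-1/2}\rceil+1$, so that $|\theta_m-\theta_j|\le C\sqrt{\alpha_k}$ for $j\le m\le k$. We first show that $\mathbb E[e_k|\mathcal F_j]\to0$ almost surely.

Suppose $K=\infty$, and put $\zeta_k=\mathbb E[\sup_\theta|U_k(\theta)|\,|\,\mathcal F_j]$. If $K_k\le\lceil\alpha_k^{-1/2}\rceil$, Lemma 1 gives $\zeta_k\le CK_k^{-1/2}$. Otherwise it gives $\|\zeta_k\|_p\le C\alpha_k^{1/4}$. By Borel–Cantelli with $p=4q$, $\zeta_k\to0$ almost surely. We may thus replace $\widehat{\nabla\eta}_k(\theta_k)$ by $\nabla\eta(\theta_j)$. If $L=\infty$, the same argument replaces $P_k$ by $\bar P(\theta_j)$.

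What remains involves boundedly many batches, all drawn at iterations between $j$ and $k$. Couple them successively with independent batches from $d_{\theta_j}$, and replace every parameter by $\theta_j$. By (F3), this changes the conditional mean by $O(\sqrt{\alpha_k})$. The resulting direction has mean $h(\theta_j)$, which proves the claim.

For each interval $I\subset\mathcal I_n(T)$, Lemma 2 gives
$$\Big\|\sum_{k\in I}\alpha_k\big(e_k-\mathbb E[e_k|\mathcal F_{j_k}]\big)\Big\|_p\le C\alpha_n^{1/4}.$$
There are $O(\alpha_n^{-2})$ such intervals. A union bound with $p=4(q+2)$ and Borel–Cantelli now give $\max_I|\sum_{k\in I}\alpha_ke_k|\to0$ almost surely, for every $T$.

Write $\theta_{k+1}=\theta_k+\alpha_k(h(\theta_k)+e_k+z_k)$. The projection terms $z_k$ are bounded and satisfy $\langle z_k,\vartheta-\theta_{k+1}\rangle\ge0$ for all $\vartheta\in\Theta$. The paths $\theta^n$ are uniformly Lipschitz. Along a subsequence they converge locally uniformly, and the piecewise constant interpolations of $z_k$ converge weak-* to some $z$. The limit satisfies $\dot\theta=h(\theta)+z$ and $\int_s^t\langle z,\vartheta-\theta\rangle\ge0$ for all $s<t$ and $\vartheta\in\Theta$. This is (4).

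Every limit point of $\theta_n$ thus lies on a solution defined for all negative times, which gives (a). On $\{\theta_n\to\bar\theta\}$ the constant path solves (4), which gives (b). ∎

## 4 Characterization of Asymptotic Convergence Rate

### 4.1 The Limit Theorem

**Assumption 2.**

- (A.2.1) $\bar\theta$ is an interior point of $\Theta$, and $\nabla\eta(\theta)=-H(\theta-\bar\theta)+o(|\theta-\bar\theta|)$ for a symmetric positive definite matrix $H$.
- (A.2.2) The event $\Omega_*=\{\theta_n\to\bar\theta\}$ has positive probability.

Condition (A.2.1) is the Hurwitz condition of [11] at an interior point. Condition (A.2.2) weakens their assumption of almost sure convergence and allows several local maxima. Put
$$P=\bar P(\bar\theta),\quad\bar b=b(\bar\theta),\quad\mathcal G=-PH,\quad\beta=-\mathcal G^{-1}\bar b,\quad\Sigma_\eta=\operatorname{Var}_{\bar\theta}G(\xi,\bar\theta).$$
The matrix $\mathcal G$ is Hurwitz because it is similar to $-P^{1/2}HP^{1/2}$.

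Let $f_1^\circ,f_2^\circ,\dots$ be independent batch means of $S(\xi,\bar\theta)$ under $d_{\bar\theta}$. Define
$$\widehat\Sigma=\frac1B\mathbb E[\hat P\Sigma_\eta\hat P],\qquad\hat P=\begin{cases}\dfrac1K\displaystyle\sum_{k=1}^K\Big(\epsilon I_d+\frac1L\sum_{m=k}^{k+L-1}f_m^\circ\Big)^{-1},&M<\infty,\\ P,&M=\infty.\end{cases}$$
Let $W$ be a two-sided Wiener process with covariance $\widehat\Sigma$, and let $E$ be the stationary solution of $dE=\mathcal GE\,dt+dW$. For a path $X$, write
$$X^\tau(t)=\frac1\tau\int_{t-\tau}^tX(s)\,ds\quad(\tau>0),\qquad X^0=X.$$
Finally, let $E_n(\cdot)$ be the piecewise linear path with $E_n(t_k-t_n)=(\theta_k-\bar\theta)/\sqrt{\alpha_k}$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $\alpha_n\to0$, and*
$$\alpha_nK_n\to\tau\in[0,\infty],\qquad\frac{\chi}{M_n\sqrt{\alpha_n}}\to\lambda\in[0,\infty].$$
*Under shared sampling, suppose also that $M=\infty$. The following statements hold conditionally on $\Omega_*$.*

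*(i) If $\tau<\infty$ and $\lambda<\infty$, then $E_n(\cdot)\Rightarrow\lambda\beta+E^\tau(\cdot)$ in the topology of locally uniform convergence.*

*(ii) If $\lambda=\infty$, then $M_n(\theta_n-\bar\theta)\to\beta$ in probability.*

*(iii) If $\tau=\infty$, then*
$$\sqrt{K_nB}\,(\theta_n-\bar\theta)\Rightarrow\mathcal N\big(0,H^{-1}\Sigma_\eta H^{-1}\big).$$
*Under Assumptions 1 and 2, this conclusion also holds for a constant step size $\alpha\le\epsilon/|H|$ whenever $K_n\to\infty$.*

Since $\tau>0$ forces $\lambda=0$, the three cases are exhaustive and disjoint. For shared sampling with $M<\infty$, Theorem 1(b) shows that $\Omega_*$ is null unless $\bar b=0$. We do not treat that exceptional case.

**Full reuse.** With $K_n=n$, part (iii) gives the rate $n^{-1/2}$. Compared with any fixed window in [11], the asymptotic variance is smaller by a factor of order $n\alpha_n\to\infty$. The limit does not depend on the step size, the regularization, the FIM window or the sampling scheme. In particular, the extra covariance term of constant-step ROOT-SGD [10] is absent. The price is that iteration $n$ reweights $n$ batches.

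**The transition.** Let $\Sigma^0$ solve $\mathcal G\Sigma^0+\Sigma^0\mathcal G^T+\widehat\Sigma=0$. The covariance of $E^\tau(0)$ is
$$\Sigma^\tau=\frac1{\tau^2}\int_0^\tau(\tau-s)\big(e^{\mathcal Gs}\Sigma^0+\Sigma^0e^{\mathcal G^Ts}\big)\,ds.$$
Jensen's inequality gives $\Sigma^\tau\preceq\Sigma^0$. As $\tau\to\infty$, we have $\tau\Sigma^\tau\to\mathcal G^{-1}\widehat\Sigma\mathcal G^{-T}=H^{-1}\Sigma_\eta H^{-1}/B$, which matches part (iii).

**Shared samples.** If $\beta\ne0$, the bias is negligible exactly when $M_n\sqrt{\alpha_n}\to\infty$. For $L=\infty$ the bias vector is $\beta=-B^{-1}H^{-1}\mathbb E_{\bar\theta}[SPG]$.

For fixed windows, part (i) settles the case of FIM reuse left aside in [11].

**Corollary 1.** *Under split sampling with $K,L<\infty$, the limit in Theorem 2(i) is $E$, and*
$$\widehat\Sigma=\frac1BP\Sigma_\eta P+\Delta,\qquad0\preceq\Delta\preceq\frac{C}{B^2\max(K,L)}I_d,$$
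*where $C$ does not depend on $K,L,B$. For $L=1$, $\widehat\Sigma$ equals (1), with $\Sigma_1=P\Sigma_\eta P$ and $\Sigma_2=\mathbb E_{\bar\theta}[\tilde P\Sigma_\eta\tilde P]-\Sigma_1$.*

### 4.2 Proof by the SDE Method

The proof has three steps. We compute the conditional mean of the preconditioned noise by replacing batches one at a time, as in Lindeberg's method. We then bound the error in a norm in which every preconditioner gives a contraction. Finally, we couple the samples with i.i.d. samples drawn at $\bar\theta$ and identify the limit. Lemmas 3–7 are stated under the hypotheses of Theorem 2.

Put $x_k=\theta_k-\bar\theta$ and $Y_k=P_kU_k(\theta_k)$. Define the slow sequence
$$\rho_n=\sqrt{\alpha_n}+\chi/M_n\quad(\tau<\infty),\qquad\rho_n=K_n^{-1/2}\quad(\tau=\infty).$$

*Reference samples.* Enlarge the probability space so that, given the past, the samples of iteration $m$ are maximally coupled with reference samples drawn from $d_{\bar\theta}$ under the same sampling scheme. Include past reference samples in $\mathcal F_m$. The conditional law of the actual samples is unchanged, and the reference samples of iteration $m$ are independent of $\mathcal F_m$.

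Let $u_m^\circ$ and $f_m^\circ$ be the reference batch means of $G(\cdot,\bar\theta)$ and $S(\cdot,\bar\theta)$. Let $U_k^\circ$ be the average of $u_m^\circ$ over the gradient window. Set $P_k^\circ=P$ if $L=\infty$, and $P_k^\circ=(\epsilon I_d+L^{-1}\sum_{m=k-L+1}^kf_m^\circ)^{-1}$ otherwise.

*Localization.* Write $\nabla\eta(\theta_k)=-H_kx_k$, where $H_k=H-(\nabla\eta(\theta_k)+Hx_k)x_k^T/|x_k|^2$, and $H_k=H$ if $x_k=0$. Then $H_k\to H$ as $x_k\to0$.

Let $|x|_H=|H^{1/2}x|$. If $\alpha_k|H|\le\epsilon$, the symmetric matrix $\alpha_kH^{1/2}P_kH^{1/2}$ has its spectrum in $[2c\alpha_k,1]$. Hence there is $\delta>0$ such that the closed $\delta$-ball around $\bar\theta$ lies in the interior of $\Theta$ and, whenever $|x_k|\le\delta$,
$$|I_d-\alpha_kP_kH|_H\le1-c\alpha_k,\qquad|I_d-\alpha_kP_kH_k|_H\le1-c\alpha_k.\tag{5}$$

The events $\Omega'=\Omega_*\cap\{|x_k|\le\delta\text{ for all }k\ge n_0\}$ increase to $\Omega_*$ as $n_0\to\infty$. It therefore suffices to work under $\mathbb P'=\mathbb P(\cdot|\Omega')$ for a fixed large $n_0$. On $\Omega'$ the projection is inactive for $k\ge n_0$, so
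$$x_{k+1}=(I_d-\alpha_kP_kH_k)x_k+\alpha_kY_k.\tag{6}$$
Let $\|\cdot\|_p'\le C\|\cdot\|_p$ denote norms under $\mathbb P'$. We write $R_k=o'(c_k)$ if $\|R_k\|_p'=o(c_k)$ for every $p$.

When $\tau<\infty$, set $\ell_k=K_k$ if $L=\infty$ and $\ell_k=M_k$ if $L<\infty$. Then $\ell_k\le CK_k\le C/\alpha_k$. Put $\mathbb E^k=\mathbb E[\cdot|\mathcal F_{k-\ell_k+1}]$. The next lemma deals with the matrix inversion.

**Lemma 3.** *If $\tau<\infty$, then*
$$\Big\|\mathbb E^kY_k-\frac{\chi\,b(\theta_{k-\ell_k+1})}{M_k}\Big\|_p\le C\alpha_k\sqrt{K_k}+\chi\,o(1/M_k).$$

**Lemma 4.** *We have $\|x_n\|_p'\le C\rho_n$. For $k,k'\in\mathcal I_n(T)$, also $\|x_{k'}-x_k\|_p'\le C\rho_n|t_{k'}-t_k|^{1/2}$.*

**Lemma 5.** *$U_k(\theta_k)=U_k^\circ+o'(K_k^{-1/2})$ and $P_k=P_k^\circ+o'(1)$.*

Set $Z_k=P_k^\circ U_k^\circ$ if $M<\infty$, and $Z_k=PU_k^\circ$ if $M=\infty$. For $s<t$, let $I_n(s,t)=\{k:s\le t_k-t_n<t\}$.

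**Lemma 6.** *If $\tau<\infty$, then*
$$\frac1{\rho_n}\sum_{k\in I_n(s,t)}\Big(x_{k+1}-x_k-\alpha_k\big(\mathcal Gx_k+\chi\bar b/M_k+Z_k\big)\Big)\to0\quad\text{in }\mathbb P'\text{-probability}.$$

**Lemma 7.** *If $\tau<\infty$, then under $\mathbb P'$, jointly for finitely many pairs $s<t$,*
$$\alpha_n^{-1/2}\sum_{k\in I_n(s,t)}\alpha_kZ_k\Rightarrow W^\tau(t)-W^\tau(s).$$

To pass between $\mathbb P$ and $\mathbb P'$ we use $J_m=\mathbf 1\{\mathbb P(\Omega'|\mathcal F_m)>1/2\}$. By Lévy's zero-one law, almost surely $J_m=\mathbf 1_{\Omega'}$ for all large $m$. This has the following consequence.

- (F5) If $V_n\Rightarrow V$ under $\mathbb P$, and $V_n$ is independent of $\mathcal F_{m_n}$ with $m_n\to\infty$, then $V_n\Rightarrow V$ under $\mathbb P'$.

Indeed, $\mathbb E[\varphi(V_n)J_{m_n}]=\mathbb E\varphi(V_n)\,\mathbb EJ_{m_n}$ for bounded continuous $\varphi$.

**Proof of Theorem 2.** *Parts (i) and (ii).* In both cases $\tau<\infty$. Let $X_n$ interpolate $x_k/\rho_n$ linearly at the times $t_k-t_n$. By Lemma 4 with $p=4$ and Kolmogorov's criterion, $X_n$ is tight under $\mathbb P'$. Since $\rho_n$ is slow, every subsequential limit $X$ satisfies $\sup_t\mathbb E|X(t)|^2<\infty$.

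Let $r=\lim\sqrt{\alpha_n}/\rho_n=1/(1+\lambda)$. By Lemmas 4, 6 and 7, the continuous process
$$\Xi(t)=X(t)-X(0)-\int_0^t\mathcal GX(s)\,ds$$
has the law of $(1-r)\bar b\,t+r(W^\tau(t)-W^\tau(0))$. Variation of constants gives
$$X(t)=e^{\mathcal G(t-s)}X(s)+\int_s^te^{\mathcal G(t-v)}\,d\Xi(v),$$
where the integral is defined by integration by parts. The first term tends to zero in mean square as $s\to-\infty$. Thus the law of $\Xi$ determines the law of $X$.

The process $(1-r)\beta+rE^\tau$ is bounded in mean square and solves this equation with the stated driving process. Therefore $X_n\Rightarrow(1-r)\beta+rE^\tau$. For $\lambda<\infty$, multiplying by $\rho_n/\sqrt{\alpha_k}\to1+\lambda$ gives (i). For $\lambda=\infty$, we have $r=0$ and $M_n\rho_n\to1$, which gives (ii).

*Part (iii).* Neither this argument nor the proofs of Lemmas 4 and 5 for $\tau=\infty$ use $\alpha_n\to0$. They need only $\alpha_n|H|\le\epsilon$ for large $n$.

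Let $y_n=H^{-1}U_n^\circ$. For $k\in\mathcal I_n(T)$, we have $|k-n|=O(1/\alpha_n)=o(K_n)$ and $K_k/K_n\to1$. The gradient windows at $k$ and $n$ thus differ in $o(K_n)$ batches. By independence, $\|U_k^\circ-U_n^\circ\|_2=o(K_n^{-1/2})$, uniformly in $k$. By (6),
$$x_{k+1}-y_n=(I_d-\alpha_kP_kH)(x_k-y_n)+\alpha_kP_k\big[(H-H_k)x_k+U_k(\theta_k)-U_n^\circ\big].$$
By Lemmas 4 and 5 and $H_k-H=o'(1)$, the bracket has $\|\cdot\|_2'$-norm $o(K_n^{-1/2})$, uniformly in $k$. Iterating from the first index of $\mathcal I_n(T)$ and using (5) gives
$$\limsup_n\sqrt{K_n}\,\|x_n-y_n\|_2'\le Ce^{-cT}.$$
Here $c$ and $C$ do not depend on $T$, by the first bound in Lemma 4 and slowness of $K_n$. Letting $T\to\infty$ shows that the left side is zero.

Finally, $\sqrt{K_nB}\,U_n^\circ\Rightarrow\mathcal N(0,\Sigma_\eta)$ under $\mathbb P$. Deleting the batches with index below $\lceil\sqrt{K_n}\rceil$ changes this variable by $o(1)$ in mean square. By (F5), the limit also holds under $\mathbb P'$. ∎

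### 4.3 Approximation and Extension

Occupancy ratios are rarely available for state-action samples. Following [1], the authors of [11] replace $\omega$ by $\hat\omega(\xi,\theta|\vartheta)=\pi_\theta(a|s)/\pi_\vartheta(a|s)$, and show that the limit ODE is unchanged for a fixed window. Under full reuse the replacement affects the limit law. Define
$$\psi(\theta,\vartheta)=\mathbb E_\vartheta[\hat\omega(\xi,\theta|\vartheta)G(\xi,\theta)],\qquad H_0=-\partial_\theta\psi(\bar\theta,\bar\theta).$$

**Theorem 3.** *Let the state and action spaces be finite, let (A.1.1) hold, and let $\pi_\theta(a|s)$ be positive and $C^3$ on a neighborhood of $\Theta$. Run (2) with weights $\hat\omega$, windows $K_n=L_n=n$, and $\alpha_n=\alpha n^{-\nu}$ with $0<\nu<1$. Suppose Assumption 2 holds for this run, $-PH_0$ is Hurwitz, and every eigenvalue of $\Lambda=H_0^{-1}H$ has real part greater than $1/2$. Then, conditionally on $\Omega_*$,*
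$$\sqrt{nB}\,(\theta_n-\bar\theta)\Rightarrow\mathcal N(0,V),\qquad V=\int_0^1t^{\Lambda-I_d}H_0^{-1}\Sigma_\eta H_0^{-T}\,t^{\Lambda^T-I_d}\,dt.$$
*Moreover, $V\succeq H^{-1}\Sigma_\eta H^{-1}$. If $\Sigma_\eta\succ0$, equality holds if and only if $H_0=H$.*

For example, suppose $\sum_a\pi_{\bar\theta}(a|s)G((s,a),\bar\theta)=0$ in every state. Then $\psi(\bar\theta,\cdot)=0$, and differentiating $\psi(\theta,\theta)=\nabla\eta(\theta)$ gives $H_0=H$. Both spectral conditions hold, and the approximation loses no efficiency.

## 5 A Worked Example

Take one state, three actions with rewards $(0,1,0)$, $\gamma=1/2$, $\Theta=[-1,1]$, and $\pi_\theta\propto(2e^{-\theta},1,e^{2\theta})$. Then $\eta(\theta)=2/(2e^{-\theta}+1+e^{2\theta})$, and $\eta'(\theta)$ has the sign of $-\theta$. At $\bar\theta=0$,
$$\pi=(\tfrac12,\tfrac14,\tfrac14),\quad G=(\tfrac12,0,-1),\quad S=(1,0,4),\quad H=\tfrac34,\quad\Sigma_\eta=\tfrac38.$$
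We use shared sampling and $\alpha_n=n^{-\nu}$ with $0<\nu<1$.

For fixed windows, let $\varphi(x)=(\epsilon+x/(LB))^{-1}$, and let $R$ be a sum of $LB-1$ independent copies of $S$. Since $\varphi$ is strictly decreasing,
$$\bar b=\tfrac L4\,\mathbb E[\varphi(1+R)-\varphi(4+R)]>0.$$
By Theorem 1(b), convergence to the optimum has probability zero for every fixed $K,L,B$ and $\epsilon$. So the independence assumption of [11] cannot be dropped for fixed windows.

For $K_n=L_n=\lceil n^\kappa\rceil$ with $0<\kappa\le1$, Theorem 1(a) gives $\theta_n\to0$ almost surely. Here $P=(\epsilon+3/2)^{-1}$ and $\mathbb E_0[SG]=-3/4$, so $\beta=P/B$. Theorem 2 gives $n^\kappa\theta_n\to P/B$ in probability for $\kappa<\nu/2$, and $\sqrt{nB}\,\theta_n\Rightarrow\mathcal N(0,2/3)$ for $\kappa=1$. Every regime in Section 2.4 thus occurs in this problem.

## 6 Conclusion

Two thresholds govern reuse in natural policy gradient. A window much longer than $\alpha_n^{-1/2}$ removes the need for a separate FIM batch. A gradient window much longer than $\alpha_n^{-1}$ improves the order of convergence, up to the rate $n^{-1/2}$ and the Polyak–Ruppert covariance under full reuse. Our analysis assumes bounded scores and weights and conditionally independent sampling. Unbounded scores and single-path Markovian sampling remain to be treated.

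## Appendix A: Technical Proofs

### A.1 Proof of Lemma 1

Condition on $\mathcal F_j$, and let $X_\theta$ be one coordinate of $\sqrt N\bar v(\theta)$. The Azuma–Hoeffding inequality gives $\mathbb P(|X_\theta-X_{\theta'}|>u|\theta-\theta'|)\le2e^{-cu^2}$.

For such a process, Dudley's inequality [19, Theorem 8.1.6] bounds the oscillation on a set $D$ by
$$C\Big(\int_0^\infty\sqrt{\log N(D,r)}\,dr+u\operatorname{diam}D\Big)$$
with probability at least $1-2e^{-u^2}$, where $N(D,r)$ is the covering number. For $D\subset\mathbb R^d$, the integral is at most $C\operatorname{diam}D$. Integrating the tail proves the second bound. The first follows by taking $D=\Theta$ and applying Azuma–Hoeffding at one point. ∎

### A.2 Proof of Lemma 2

Along each residue class modulo $\ell$, the $D_k$ are martingale differences. Burkholder's inequality [3, Theorem 2.10] bounds the norm of their sum by $C\|(\sum|D_k|^2)^{1/2}\|_p$. By Minkowski's inequality, this is at most $C(\sum\|D_k\|_p^2)^{1/2}$. Add the $\ell$ classes and apply Cauchy–Schwarz. ∎

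### A.3 Proof of Lemma 3

Let $j=k-\ell_k+1$ and $\vartheta=\theta_j$. By (F2) and (F4), $|\theta_m-\vartheta|\le D:=C\alpha_kK_k$ for $j\le m\le k$. Note that $DK_k^{-1/2}=C\alpha_k\sqrt{K_k}$.

*Step 1: fixing the target.* Lemma 1 and (F2) give
$$\|Y_k-P_k(\vartheta)U_k(\vartheta)\|_p\le CDK_k^{-1/2}.$$

*Step 2: fixing the sampling law.* For $j\le m\le k$, let $(u_m',f_m')$ be the analogue of $(u_m(\vartheta),f_m(\vartheta))$ computed from fresh samples from $d_\vartheta$. Given $\mathcal F_j$, take these pairs independent of each other and of the run. Let $Y^{(m)}$ be $P_k(\vartheta)U_k(\vartheta)$ with primed pairs substituted at all indices at least $m$. Thus $Y^{(k+1)}=P_k(\vartheta)U_k(\vartheta)$.

Condition on $\mathcal F_m$ and on the primed pairs with index above $m$. Then $Y^{(m+1)}$ and $Y^{(m)}$ are the values, at the actual and the primed $m$-th pair, of one function
$$(u,f)\mapsto Q(f)\Big(U^-+\frac{\iota u}{K_k}\Big),\qquad Q(f)=\Big(\epsilon I_d+F^-+\frac{\iota'f}{L_k}\Big)^{-1}.$$
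Here $\iota,\iota'\in\{0,1\}$ indicate whether $m$ belongs to the gradient window and to the FIM window. The terms $U^-$ and $F^-\succeq0$ collect the other batches.

Both $u_m(\vartheta)$ and $u_m'$ are conditionally centered. Hence $Q(0)(U^-+\iota u/K_k)$ has the same mean under both laws. The remainder is
$$(Q(f)-Q(0))\big(U^-+\iota u/K_k\big).$$
On the bounded range of $(u,f)$, with $f\succeq0$, it has Lipschitz constant at most $C\iota'(|U^-|+1/K_k)/L_k$. By (F3), the two pairs can be coupled at mean distance at most $CD$. The summands of $U^-$ are orthogonal given $\mathcal F_j$, so $\mathbb E^k|U^-|\le CK_k^{-1/2}$. Therefore
$$\big|\mathbb E^k[Y^{(m+1)}-Y^{(m)}]\big|\le\iota'\,CDK_k^{-1/2}/L_k.$$
At most $L_k$ indices have $\iota'=1$, so the total error is at most $CDK_k^{-1/2}$.

*Step 3: the mean of $Y^{(j)}$.* All gradient batches in $Y^{(j)}$ are primed. If $\chi=0$, they are conditionally centered and independent of the FIM estimator, so $\mathbb E^kY^{(j)}=0$. If $\chi=1$ and $L<\infty$, all FIM batches are primed as well. The calculation in Section 2.3 then gives $\mathbb E^kY^{(j)}=b(\vartheta)/M_k$.

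Now let $\chi=1$ and $L=\infty$. Only the $\min(K_k,L_k)$ indices in both windows contribute. For such an index $m$, define $Q$ as above from the other batches of $Y^{(j)}$. Since $\mathbb E^k[Q(0)u_m']=0$, the resolvent identity gives
$$\mathbb E^k[Q(f_m')u_m']=-L_k^{-1}\,\mathbb E^k[Q(f_m')f_m'Q(0)u_m'].$$
Both $Q(f_m')$ and $Q(0)$ are within $CL_k^{-1/2}$ of $\bar P(\vartheta)$ in $\|\cdot\|_p$. This follows from the first bound of Lemma 1 for the batches before $j$, and from conditional independence for the primed batches.

Also $-\mathbb E^k[\bar P(\vartheta)f_m'\bar P(\vartheta)u_m']=b(\vartheta)$, because products involving two distinct samples have mean zero. Sum over $m$ and divide by $K_k$ to obtain
$$\|\mathbb E^kY^{(j)}-b(\vartheta)/M_k\|_p\le CL_k^{-1/2}/M_k.\qquad∎$$

### A.4 Proof of Lemma 4

For every interval $I\subset\mathcal I_n(T)$, we claim that
$$\Big\|\sum_{k\in I}\alpha_kY_k\Big\|_p\le C\rho_n\Big(\sum_{k\in I}\alpha_k\Big)^{1/2}.\tag{7}$$
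Lemma 1 gives $\|Y_k\|_p\le CK_k^{-1/2}$. For $\tau=\infty$, (7) follows by the triangle inequality. For $\tau<\infty$, Lemma 3 gives $\|\mathbb E^kY_k\|_p\le C\rho_n$. Lemma 2, with lag $\max_I\ell_k\le CK_n$, bounds the sum of $\alpha_k(Y_k-\mathbb E^kY_k)$ by $C(\alpha_n\sum_I\alpha_k)^{1/2}$. This proves (7).

Let $n'$ be the largest index with $t_n-t_{n'}\ge1$, and put $\sigma_k=\sum_{m=n'}^{k-1}\alpha_mY_m$. By (6),
$$x_{k+1}-\sigma_{k+1}=(I_d-\alpha_kP_kH_k)(x_k-\sigma_k)-\alpha_kP_kH_k\sigma_k.$$
On $\Omega'$, (5) therefore yields
$$|x_n|_H\le e^{-c}|x_{n'}|_H+C|\sigma_n|+C\sum_{k=n'}^{n-1}\alpha_k|\sigma_k|.$$
By (7) and $\rho_{n'}/\rho_n\to1$, the numbers $a_n=\||x_n|_H\|_p'/\rho_n$ satisfy $a_n\le e^{-c/2}a_{n'}+C$ for large $n$. They are thus bounded. The increment bound follows by summing (6) and using (7). ∎

### A.5 Proof of Lemma 5

Both $\sqrt{K_k}(U_k(\theta_k)-U_k^\circ)$ and $P_k-P_k^\circ$ have bounded moments of all orders. It suffices to show that they tend to zero in $\mathbb P'$-probability.

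Apply Lemma 1 with $\vartheta=\bar\theta$ and an arbitrarily small radius. Since $\theta_k\to\bar\theta$ on $\Omega'$, we get $\sqrt{K_k}(U_k(\theta_k)-U_k(\bar\theta))\to0$ in $\mathbb P'$-probability.

Next, $\mathbb E[J_m|x_m|]\to0$ by bounded convergence. By (F3), the martingale differences $J_m(u_m(\bar\theta)-u_m^\circ)$ have second moments at most $C\,\mathbb E[J_m|x_m|]$. Their sum over the gradient window, divided by $\sqrt{K_k}$, therefore tends to zero in mean square. On $\Omega'$, only finitely many indices have $J_m=0$. Their contribution vanishes, because either they leave the window or $K_k\to\infty$. This proves the first claim.

For $L=\infty$, the second claim follows from Lemma 1 and continuity of $F$. For $L<\infty$, (F3) and $\mathbb E[J_m|x_m|]\to0$ show that the last $L$ batches equal their reference batches with $\mathbb P'$-probability tending to one. On that event, $|P_k-P_k^\circ|\le C\max_{k-L<m\le k}|x_m|\to0$. ∎

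### A.6 Proof of Lemma 6

Put $J=J_{\lceil n/2\rceil}$. Since $\mathbb P'(J=1)\to1$, we may multiply any term by $J$. All indices below are $n+O(1/\alpha_n)=n+o(n)$, so $J$ is measurable for every conditioning used. If $R_k=o'(c_k)$ and $\|R_k\|_4=O(c_k)$, then uniformly on $I_n(s,t)$,
$$\|JR_k\|_2\le\|R_k\|_2'+\|R_k\|_4\|J-\mathbf 1_{\Omega'}\|_4=o(c_k).\tag{8}$$
By (6), $x_{k+1}-x_k-\alpha_k\mathcal Gx_k=\alpha_k[(PH-P_kH_k)x_k+Y_k]$. We treat the two terms in turn.

*The drift.* Lemmas 4 and 5 give
$$(PH-P_kH_k)x_k=(P-P_k^\circ)Hx_k+o'(\rho_k).$$
If $L=\infty$, the first term is zero. Otherwise, replace $x_k$ in it by $x_{k-L+1}$, at cost $O(\alpha_k)$. The variable $J(P-P_k^\circ)Hx_{k-L+1}$ is centered given $\mathcal F_{k-L+1}$, and its $\|\cdot\|_2$-norm is $o(1)$ by (8). By Lemma 2, its $\alpha_k$-weighted sum has norm $o(\sqrt{\alpha_n})$.

*The noise.* Let $\chi'=\chi\mathbf 1\{L=\infty\}$, and define
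$$R_k=Y_k-P_k^\circ U_k^\circ-\chi'\bar b/M_k.$$
By Lemma 5, (8) and $1/M_k\le(K_kL_k)^{-1/2}$, we have $\|JR_k\|_2=o(K_k^{-1/2})$. Lemma 2, with lag at most $CK_n$, gives
$$\Big\|\sum_k\alpha_kJ(R_k-\mathbb E^kR_k)\Big\|_2=o(\sqrt{\alpha_n}).$$

We also have $\|J\,\mathbb E^kR_k\|_2=o(\rho_k)$. For $\tau>0$, this follows from Jensen's inequality, since $K_k^{-1/2}=O(\sqrt{\alpha_k})$. For $\tau=0$, Section 2.3 gives $\mathbb E^k[P_k^\circ U_k^\circ]=(\chi-\chi')\bar b/M_k$. Lemma 3, continuity of $b$ and (8) then yield
$$\|J\,\mathbb E^kR_k\|_2\le C\alpha_k\sqrt{K_k}+\chi\,o(1/M_k)=o(\rho_k).$$
Thus $Y_k$ may be replaced by $P_k^\circ U_k^\circ+\chi'\bar b/M_k$. This proves the lemma if $L=\infty$. It also proves it if $M<\infty$, since then $\chi=0$.

It remains to treat $L<\infty$ and $K=\infty$. Given $\mathcal F_{k-L+1}$, the matrix $P_k^\circ-P$ is centered, and all but the last $L$ batches of $U_k^\circ$ are known. Hence $(P_k^\circ-P)U_k^\circ$ has conditional mean $\chi\bar b/K_k=\chi\bar b/M_k$. Its $\|\cdot\|_2$-norm tends to zero. By Lemma 2 with lag $L$, replacing it by this mean changes the weighted sum by $o(\sqrt{\alpha_n})$ in $\|\cdot\|_2$. ∎

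### A.7 Proof of Lemma 7

The sums are independent of $\mathcal F_{\lceil n/2\rceil}$. By (F5), we may work under $\mathbb P$.

Suppose $M=\infty$. The sum equals $\sqrt{\alpha_n}\sum_mw_{n,m}Pu_m^\circ$, where
$$w_{n,m}=\sum_{k\in I_n(s,t)}\frac{\alpha_k}{\alpha_nK_k}\mathbf 1\{m\le k<m+K_k\}.$$
These weights are bounded and vanish unless $|m-n|\le C/\alpha_n$. If $\alpha_n(m-n)\to v\notin\{s,t\}$, slowness gives $w_{n,m}\to\phi_{s,t}(v)$, where
$$\phi_{s,t}(v)=\tau^{-1}\operatorname{length}\big([s,t]\cap[v,v+\tau]\big)\quad(\tau>0),\qquad\phi_{s,t}=\mathbf 1_{[s,t]}\quad(\tau=0).$$
The vectors $Pu_m^\circ$ are bounded, centered and i.i.d. with covariance $\widehat\Sigma$. The covariances of the sums converge by dominated convergence. Lindeberg's theorem then gives joint convergence to $\int\phi_{s,t}\,dW=W^\tau(t)-W^\tau(s)$.

Suppose $M<\infty$, so that $\chi=0$ and $\tau=0$. For large $k$, the sequence $Z_k$ is bounded, centered, stationary and $M$-dependent. By Lemma 2, we may replace $\alpha_k$ by $\alpha_n$. Up to boundedly many end terms,
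$$\sum_kZ_k=\sum_m\Big(\frac1K\sum_{k=m}^{m+K-1}P_k^\circ\Big)u_m^\circ.$$
Given the reference FIM samples, the summands on the right are independent and centered. They are therefore uncorrelated, and each has covariance $\widehat\Sigma$.

Normalized partial sums of a bounded, stationary, finitely dependent sequence are asymptotically normal with their limiting covariance [4]. Sums over disjoint intervals become independent after $M$ terms are deleted from each. Since $\alpha_n\,\#I_n(s,t)\to t-s$, the lemma follows. ∎

### A.8 Proof of Corollary 1

Here $\tau=\lambda=0$ and $\mathbb E\hat P=P$, so $\Delta=B^{-1}\mathbb E[(\hat P-P)\Sigma_\eta(\hat P-P)]\succeq0$. The map $f\mapsto(\epsilon I_d+f)^{-1}$ is Lipschitz on $f\succeq0$. Hence each of the $K$ inverses in $\hat P$ has variance at most $C/(LB)$ in Frobenius norm. Each is independent of all but at most $2\min(K,L)$ of them. Thus
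$$\mathbb E|\hat P-P|^2\le\frac{C\min(K,L)}{KLB}=\frac C{B\max(K,L)}.$$
For $L=1$ the inverses are i.i.d. copies of $\tilde P$, which gives $\Delta=\Sigma_2/(KB)$. ∎

### A.9 Proof of Theorem 3

We separate a fast and a slow variable, as is usual for two-time-scale recursions [6]. All estimators in this proof use $\hat\omega$.

Apply Lemma 1 and Borel–Cantelli to the conditionally centered versions of $f_m$ and of the Jacobian of $g_m$. Their averages over $m\le n$ tend to zero uniformly on $\Theta$, almost surely. The conditional means are continuous in $(\theta,\theta_m)$. Therefore, almost surely on $\Omega_*$,
$$P_n\to P,\qquad\widehat{\nabla\eta}_n(\theta_n)=H_0(q_n-x_n)+o(|x_n|),\qquad q_n:=H_0^{-1}\widehat{\nabla\eta}_n(\bar\theta).$$

Since $\psi(\theta,\theta)=\nabla\eta(\theta)$, we have $\partial_\vartheta\psi(\bar\theta,\bar\theta)=H_0-H$. Hence
$$H_0^{-1}g_n(\bar\theta)=(I_d-\Lambda)x_n+o(|x_n|)+v_n,$$
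where $v_n=H_0^{-1}(g_n(\bar\theta)-\psi(\bar\theta,\theta_n))$ is a bounded martingale difference. Put $w_n=x_n-q_{n-1}$. The projection is eventually inactive, $|q_n-q_{n-1}|\le C/n$, and $1/n=o(\alpha_n)$. It follows that
$$\begin{aligned}q_n&=(I_d-\Lambda/n)q_{n-1}+v_n/n+n^{-1}\big(O(|w_n|)+o(|q_{n-1}|)\big),\\ w_{n+1}&=(I_d-\alpha_nPH_0)w_n-v_n/n+\alpha_n\,o\big(|w_n|+|q_{n-1}|+n^{-1/2}\big).\end{aligned}$$

Let $\tilde q_n$ and $\tilde w_n$ solve these recursions from zero, without the remainder terms. By the spectral assumptions and Lyapunov's theorem, there are inner product norms and $\mu>1/2$ such that, for large $n$,
$$|I_d-\Lambda/n|_{(1)}\le1-\mu/n,\qquad|I_d-\alpha_nPH_0|_{(2)}\le1-c\alpha_n.$$
Orthogonality of martingale differences gives $\|\tilde q_n\|_2=O(n^{-1/2})$ and $\|\tilde w_n\|_2=O(n^{-1}\alpha_n^{-1/2})=o(n^{-1/2})$.

By Egorov's theorem, we may restrict to an event $\Omega''\subset\Omega_*$, of probability arbitrarily close to $\mathbb P(\Omega_*)$, on which all the almost sure limits above are uniform. Set
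$$y_n=\sqrt n\,\mathbb E\big[|q_{n-1}-\tilde q_{n-1}|_{(1)}\mathbf 1_{\Omega''}\big],\qquad z_n=\sqrt n\,\mathbb E\big[|w_n-\tilde w_n|_{(2)}\mathbf 1_{\Omega''}\big].$$
For some $c_1,C_1>0$ and all large $n$,
$$y_{n+1}\le\Big(1-\frac{2c_1}n\Big)y_n+\frac{C_1z_n+o(1)}n,\qquad z_{n+1}\le(1-2c_1\alpha_n)z_n+\alpha_n\,o(1)(y_n+1).$$
Let $a_n=\max(y_n,C_1z_n/c_1)$. Since $\alpha_n\ge1/n$ eventually, for every $\varepsilon>0$ these inequalities give
$$(a_{n+1}-\varepsilon)^+\le(1-c_1/n)(a_n-\varepsilon)^+$$
for large $n$. Thus $a_n\to0$, and $\sqrt n(x_n-\tilde q_{n-1})\to0$ in probability on $\Omega_*$.

Now construct reference samples as in Section 4.2, and define $J_m$ with $\Omega_*$ in place of $\Omega'$. Put $v_m^\circ=H_0^{-1}u_m^\circ$. As in Lemma 5, $\mathbb E[J_m|v_m-v_m^\circ|^2]\to0$. We have
$$\tilde q_n=\sum_{m\le n}\frac1m\Phi_{n,m}v_m,\qquad\Phi_{n,m}=\prod_{k=m+1}^n(I_d-\Lambda/k),$$
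where $|\Phi_{n,m}|\le C(m/n)^\mu$, and $\Phi_{n,m}\to t^\Lambda$ when $m/n\to t>0$.

Replace $v_m$ by $v_m^\circ$ in this sum. The indices with $J_m=1$ change it by $o(n^{-1/2})$ in $\|\cdot\|_2$. On $\Omega_*$, the finitely many other indices change it by $O(n^{-\mu})$. Lindeberg's theorem shows that $\sqrt{nB}$ times the new sum converges to $\mathcal N(0,V)$. Its first $\lceil\sqrt n\rceil$ terms are negligible, so by (F5) the limit also holds conditionally on $\Omega_*$.

Finally, $\int_0^1t^{\Lambda-I_d}H_0^{-1}\,dt=H^{-1}$. With $D(t)=t^{\Lambda-I_d}H_0^{-1}-H^{-1}$, it follows that
$$V-H^{-1}\Sigma_\eta H^{-1}=\int_0^1D(t)\Sigma_\eta D(t)^T\,dt\succeq0.$$
For $\Sigma_\eta\succ0$, this vanishes exactly when $D\equiv0$, that is, when $H_0=H$. ∎
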